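\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\kl}{kl}
\newcommand{\bfi}{\mathbf{i}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\hatL}{\widehat{\mathcal{L}}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\dis}{\delta_{\bfi}^{\sigma}}
\newcommand{\qis}{q_{\bfi}^{\sigma}}
\newcommand{\pis}{p_{\bfi}^{\sigma}}
\newcommand{\Xis}{X_{\bfi}^{\sigma}}
\newcommand{\eis}{\epsilon_{\bfi}^{\sigma}}

\title{Sample Compression in One Expectation:\\ A Short Proof of the General Bound for Real Valued Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
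\maketitle

\begin{abstract}
Sample compression bounds certify predictors that can be rebuilt from a few training points and a message. Bazinet, Zantedeschi and Germain proved such a bound for arbitrary real-valued losses and comparator functions, by inverting a Chernoff bound for each predictor and then taking a union bound. In this paper, we obtain their theorem at full strength by taking the expectation of one pointwise inequality, with no auxiliary lemma. The argument trims a normalization device known from PAC-Bayes theory. It lets each predictor have its own comparator, which shortens the proofs of the explicit bounds and removes the factor $2\sqrt{m}$ from the $\kl$ bound, where $m$ is the number of points outside the compression set.
\end{abstract}

\section{INTRODUCTION}

Sample compression theory goes back to \citet{lw86}. Its premise is that, when a predictor can be rebuilt from a small part of the training data, the remaining points behave almost like a test set.

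This idea has been developed in several directions. \citet{fw95} connect it to the VC dimension. \citet{hk21} and \citet{cg23} obtain sharper guarantees when the compression scheme satisfies a stability property. For arbitrary schemes and the zero-one loss, \citet{lms05} derive a computable certificate from the test-set bound of \citet{lan05}. \citet[Theorem~3]{bzg25} carry this last approach over to real-valued losses, using the comparator functions of PAC-Bayes theory \citep{gllm09}. Their result has since been applied to hypernetworks \citep{leb25} and to surrogate models \citep{bzg26}.

In this paper, we give a shorter proof of that theorem. We attach to each sample-compressed predictor a nonnegative score that exceeds one exactly when its bound fails. The sum of the scores dominates the indicator of failure, and its mean is at most $\delta$.

The gain on the general theorem is modest, since the original proof is already elementary. Our proof has fewer steps than any other that we know, but it rests on a known normalization (see \citealp{ve14}), and we claim no new probabilistic principle. The saving is larger for the explicit bounds on $[0,1]$-valued losses, whose proofs no longer need a reduction to Bernoulli variables or the estimate of \citet{mau04}.

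Section~\ref{sec:background} fixes the notation and reviews the existing arguments. Section~\ref{sec:main} states and proves the general bound. It then presents three corollaries, treats the consistent case, and shows that the proof loses nothing in the worst case. The proofs of the corollaries and of this last fact are in Appendix~\ref{app:proofs}.

\section{BACKGROUND AND NOTATION}\label{sec:background}

A dataset $S=(z_1,\ldots,z_n)$ consists of $n$ independent draws from a distribution $\calD$ on $\mathcal{Z}=\mathcal{X}\times\mathcal{Y}$. Given a family of predictors $\mathcal{H}$ and a loss $\ell:\mathcal{H}\times\mathcal{Z}\to\mathbb{R}$, we write $\calL_{\calD}(h)=\E_{z\sim\calD}\ell(h,z)$ for the true risk, and $\hatL_T(h)$ for the average loss on a sample $T$. As the original statement implicitly requires, all maps are measurable and true risks are finite.

\subsection{Sample compression theory}

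A set of indices $\bfi\subsetneq\{1,\ldots,n\}$ splits $S$ into a compression set $S_{\bfi}$ and its complement $S_{\bfi^c}$. The full index set is left out, because it leaves no point on which to define an empirical risk. Each $\bfi$ comes with a set of messages $M(\bfi)$ and data-independent weights $P_{M(\bfi)}(\sigma)\geq 0$ of total mass at most one. In particular, only countably many messages have positive weight.

A deterministic, data-independent reconstruction function $\calR$ maps a compression set and a message to a predictor. We denote the empirical and true risks of this predictor by
\[
\qis=\hatL_{S_{\bfi^c}}\big(\calR(S_{\bfi},\sigma)\big),
\qquad
\pis=\calL_{\calD}\big(\calR(S_{\bfi},\sigma)\big).
\]
Both are functions of $S$. For $\delta\in(0,1]$, we use the customary weights \citep{ms05}
\[
\dis=\binom{n}{|\bfi|}^{-1}\zeta(|\bfi|)\,P_{M(\bfi)}(\sigma)\,\delta,
\qquad
\zeta(k)=\frac{6}{\pi^2(k+1)^2}.
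\]
There are $\binom nk$ index sets of size $k$, and $\sum_{k\geq1}k^{-2}=\pi^2/6$, so
\begin{equation}\label{eq:weights}
\sum_{\bfi,\sigma}\dis\ \leq\ \delta\sum_{k=0}^{n-1}\zeta(k)\ \leq\ \delta .
\end{equation}

\subsection{Existing proof techniques}

The proof of \citet{bzg25} follows the Occam's razor pattern (see, e.g., \citealp[Lemma~4]{ve14}, or \citealp[Section~4.4]{sel25}). A preliminary lemma solves Chernoff's inequality for its threshold. The lemma gives one confidence event per pair $(\bfi,\sigma)$, a union bound combines these events, and the free parameters are then specified.

A second route goes through PAC-Bayes theory. The argument closest to ours is that of \citet[Lemma~6]{ve14}, for data-independent hypotheses. It divides the exponentiated loss of each hypothesis by its own mean and averages over a prior. It then applies a change of measure, Jensen's inequality and Markov's inequality, and recovers the discrete bound from a point-mass posterior. We keep the normalization and the averaging, and need no posterior. In the language of \citet{vw21}, we are averaging e-values.

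Within sample compression, \citet[Theorem~2.4]{leb25} give a PAC-Bayesian variant for continuous messages. It assumes a $[0,1]$-valued loss and a convex comparator, and its exponential moment is averaged over all pairs. It therefore does not cover the full statement below.

\section{A SHORT PROOF OF THE GENERAL BOUND}\label{sec:main}

A \emph{comparator} is any function $\Delta:\mathbb{R}\times\mathbb{R}\to\mathbb{R}$. No convexity or monotonicity is assumed.

\begin{theorem}[\citealp{bzg25}, Theorem 3]\label{thm:main}
Let $\calD$, $\ell$, $\calR$ and the weighted message sets be as in Section~\ref{sec:background}, let $\Delta$ be a comparator, and let $\delta\in(0,1]$. With probability at least $1-\delta$ over $S\sim\calD^n$, every pair $(\bfi,\sigma)$ satisfies
\begin{equation}\label{eq:main}
\Delta(\qis,\pis)\ \leq\ \frac{1}{|\bfi^c|}\left[\ln\binom{n}{|\bfi|}+\ln\frac{\calE_\Delta(\bfi,\sigma)}{\zeta(|\bfi|)\,P_{M(\bfi)}(\sigma)\,\delta}\right],
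\end{equation}
where
\[
\calE_\Delta(\bfi,\sigma)=\E_{T_{\bfi}\sim\calD^{|\bfi|}}\ \E_{T_{\bfi^c}\sim\calD^{|\bfi^c|}}
e^{|\bfi^c|\,\Delta\left(\hatL_{T_{\bfi^c}}(\calR(T_{\bfi},\sigma)),\ \calL_{\calD}(\calR(T_{\bfi},\sigma))\right)} .
\]
\end{theorem}

\begin{proof}
Discard the pairs with $\dis=0$ or $\calE_\Delta(\bfi,\sigma)=\infty$, for which the right side of \eqref{eq:main} is $+\infty$. Since the data are i.i.d., the positive variable $\Xis=e^{|\bfi^c|\Delta(\qis,\pis)}$ has mean $\calE_\Delta(\bfi,\sigma)$. Thus \eqref{eq:main} says exactly that $\dis\Xis/\E\Xis\leq1$. For every $S$, it follows that
\begin{equation}\label{eq:key}
\mathbb{I}\big[\text{\eqref{eq:main} fails for some pair}\big]\ \leq\ \sum_{\bfi,\sigma}\dis\,\frac{\Xis}{\E\Xis}\,,
\end{equation}
because all terms are nonnegative and a failing pair contributes more than one. Taking expectations term by term, the probability of failure is at most $\sum_{\bfi,\sigma}\dis\leq\delta$, by \eqref{eq:weights}.
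\end{proof}

Inequality \eqref{eq:key} does the work of both Markov's inequality and the union bound. Moreover, each of its terms is normalized separately. The same proof therefore holds \emph{when each pair $(\bfi,\sigma)$ has its own comparator}, fixed before seeing $S$.

We use this freedom to recover Corollaries~4, 6 and~7 of \citet{bzg25}, each in a slightly stronger form. Write
\[
\eis=\frac{1}{|\bfi^c|}\ln\frac{1}{\dis}\ >\ 0 .
\]
We begin with the bound in the style of \citet{cat07}. The original requires $C$ to be fixed in advance, whereas here it may be chosen after training.

\begin{corollary}\label{cor:catoni}
Suppose that $\ell$ takes values in $[0,1]$. With probability at least $1-\delta$, for all pairs $(\bfi,\sigma)$ and all $C>0$,
\[
\pis\ \leq\ \frac{1-\exp(-C\qis-\eis)}{1-e^{-C}} .
\]
\end{corollary}

Next, let $\kl(q,p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$, where a term with a zero coefficient is zero, and let $\kl^{-1}(q,\epsilon)=\sup\{p\in[0,1]:\kl(q,p)\leq\epsilon\}$.

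\begin{corollary}\label{cor:kl}
Suppose that $\ell$ takes values in $[0,1]$. With probability at least $1-\delta$, for all pairs $(\bfi,\sigma)$,
\[
\pis\ \leq\ \kl^{-1}(\qis,\eis).
\]
\end{corollary}

The original has $\eis+\ln\big(2\sqrt{|\bfi^c|}\big)/|\bfi^c|$ in place of $\eis$, and follows because $\kl^{-1}(q,\cdot)$ is nondecreasing.

Finally, we turn to unbounded losses. For $\varsigma>0$, a loss is $\varsigma^2$-sub-Gaussian if $\E_{z\sim\calD}e^{t(\calL_{\calD}(h)-\ell(h,z))}\leq e^{t^2\varsigma^2/2}$ for all $h\in\mathcal{H}$ and $t\in\mathbb{R}$.

\begin{corollary}\label{cor:linear}
Suppose that $\ell$ is $\varsigma^2$-sub-Gaussian. With probability at least $1-\delta$, for all pairs $(\bfi,\sigma)$ and all $\lambda>0$,
\[
\pis\ \leq\ \qis+\varsigma\sqrt{2\eis}\ \leq\ \qis+\frac{\lambda\varsigma^2}{2}+\frac{\eis}{\lambda}.
\]
\end{corollary}

The ideas behind these refinements are classical. Tuning a parameter separately for each hypothesis, at no cost, appears in \citet[Lemma~5]{ve14}. The comparator that we use for bounded losses is the exponential tilt of \citet{hoe63}, taken at the threshold that \citet{fbb22} use for their test-set bound. Corollary~\ref{cor:kl} could also be deduced from that test-set bound, by conditioning on $S_{\bfi}$ and taking a union bound. Our proofs invoke none of these results. Table~\ref{tab:compare} compares their ingredients with those of the original proofs.

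\begin{table}[ht]
\caption{Ingredients of the proofs, besides independence and the weight sum \eqref{eq:weights}. Here $m=|\bfi^c|$.}\label{tab:compare}
\centering\small
\medskip
\begin{tabular}{p{0.19\textwidth}p{0.42\textwidth}p{0.28\textwidth}}
\toprule
Result & \citet{bzg25} & This paper\\
\midrule
General bound & Inverted Chernoff lemma; one confidence event per pair; union bound & Expectation of \eqref{eq:key}\\[3pt]
Catoni and $\kl$ bounds & Reduction to Bernoulli variables; two binomial sums; Maurer's $2\sqrt m$ estimate; numerical check for $m<8$ & One affine comparator per pair; weighted AM--GM inequality\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The consistent case}

For the zero-one loss and $\qis=0$, the binomial tail inversion of \citet{lms05} is the largest $p\in[0,1]$ such that $(1-p)^{|\bfi^c|}\geq\dis$. Since $\kl(0,p)=-\ln(1-p)$, this gives
\[
\overline{\mathrm{Bin}}\big(0,|\bfi^c|,\dis\big)\ =\ 1-e^{-\eis}\ =\ \kl^{-1}(0,\eis).
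\]
Hence Corollary~\ref{cor:kl} coincides with the binomial bound, and the gap quantified by \citet[Theorem~9]{bzg25} disappears. The bound of Corollary~\ref{cor:catoni} becomes $(1-e^{-\eis})/(1-e^{-C})$. It decreases to the same value as $C\to\infty$, which is their Theorem~8.

\subsection{Tightness of the argument}

Our proof bounds the probability of failure by $\delta\sum_{k<n}\zeta(k)$. In the generality of Theorem~\ref{thm:main}, no argument can do better.

\begin{proposition}\label{prop:tight}
For all $n\geq1$, $\delta\in(0,1]$ and $\theta\in(0,1)$, there is an instance of Theorem~\ref{thm:main}, with a single comparator, in which the probability that \eqref{eq:main} fails for some pair equals $\theta\delta\sum_{k=0}^{n-1}\zeta(k)$.
\end{proposition}

Letting $\theta\to1$ and $n\to\infty$ shows that Theorem~\ref{thm:main} itself implies $\sum_{k\geq 1}k^{-2}\leq\pi^2/6$. The one numerical fact used in our proof is thus part of the content of the theorem.

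\section{CONCLUSION}

We proved the general sample compression bound for real-valued losses by integrating a single pointwise inequality, which is tight in the worst case. Choosing one comparator per predictor then gives the Catoni, $\kl$ and sub-Gaussian bounds, with no parameter to fix in advance and no factor $2\sqrt{|\bfi^c|}$. The argument ignores how the compression set was selected. It would be interesting to know whether the sharper bounds for stable schemes admit an equally short proof.

\appendix

\section{PROOFS}\label{app:proofs}

\subsection{Proofs of the corollaries}

The corollaries are trivial for pairs with $\dis=0$, so we consider only the countably many other pairs. For each of them, we abbreviate $\qis,\pis,\eis$ to $q,p,\epsilon$.

Suppose that each pair has a comparator $\Delta$ that is affine in its first argument and satisfies
\begin{equation}\label{eq:onepoint}
\E_{z\sim\calD}e^{\Delta(\ell(h,z),\,\calL_{\calD}(h))}\leq1\qquad\text{for all }h\in\mathcal{H}.
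\end{equation}
With $h=\calR(S_{\bfi},\sigma)$, we then have $e^{|\bfi^c|\Delta(q,p)}=\prod_{j\in\bfi^c}e^{\Delta(\ell(h,z_j),p)}$. Given $S_{\bfi}$, the factors are independent and have mean at most one, so $\calE_\Delta(\bfi,\sigma)\leq1$. By Theorem~\ref{thm:main}, applied with one comparator per pair, with probability at least $1-\delta$ we have
\begin{equation}\label{eq:affine}
\Delta(q,p)\leq\epsilon\qquad\text{for all pairs.}
\end{equation}

\begin{proof}[Proof of Corollaries~\ref{cor:catoni} and~\ref{cor:kl}]
For $1-e^{-\epsilon}<p<1$, the function $\kl(\cdot,p)$ decreases continuously and strictly on $[0,p]$, from $-\ln(1-p)>\epsilon$ to $0$. Let $u=u(p)\in(0,p)$ be the unique solution of $\kl(u,p)=\epsilon$. It increases with $p$ and is therefore measurable. For these values of $p$, set
\[
\Delta(s,p)=s\ln\frac up+(1-s)\ln\frac{1-u}{1-p}\,,
\]
and set $\Delta(s,p)=0$ for all other $p$. In the first case, the weighted AM--GM inequality gives
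\[
e^{\Delta(s,p)}\ \leq\ s\,\frac up+(1-s)\,\frac{1-u}{1-p}\qquad\text{for }s\in[0,1].
\]
When $s$ is random with mean $p$, the right side has mean one. Condition \eqref{eq:onepoint} thus holds in both cases.

Let $r=\min(q,p)$. We claim that, almost surely on the event \eqref{eq:affine}, all pairs satisfy $\kl(r,p)\leq\epsilon$.
\begin{itemize}
\item If $p\leq1-e^{-\epsilon}$, then $\kl(r,p)\leq\kl(0,p)\leq\epsilon$.
\item If $1-e^{-\epsilon}<p<1$, then $\Delta(\cdot,p)$ is strictly decreasing and equals $\epsilon$ at $u$. Hence \eqref{eq:affine} gives $q\geq u$, so $r\in[u,p]$ and $\kl(r,p)\leq\epsilon$.
\item If $p=1$, then almost surely $q=1$, so $\kl(r,p)=0$.
\end{itemize}
The claim gives Corollary~\ref{cor:kl} when $q\leq p$. Otherwise, $p<q\leq\kl^{-1}(q,\epsilon)$.

For Corollary~\ref{cor:catoni}, we apply the weighted AM--GM inequality once more, reading a factor with exponent zero as one. For every $C>0$,
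\[
pe^{-C}+(1-p)\ \geq\ \left(\frac{pe^{-C}}{r}\right)^{r}\left(\frac{1-p}{1-r}\right)^{1-r}
=\ e^{-Cr-\kl(r,p)}\ \geq\ e^{-Cq-\epsilon}.
\]
Solving for $p$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Take $\Delta(s,p)=t(p-s)-\epsilon$ with $t=\sqrt{2\epsilon}/\varsigma$. Since $t^2\varsigma^2/2=\epsilon$, the sub-Gaussian assumption gives \eqref{eq:onepoint}. Then \eqref{eq:affine} reads $p-q\leq2\epsilon/t=\varsigma\sqrt{2\epsilon}$. The second inequality of the corollary is the AM--GM inequality.
\end{proof}

\subsection{Proof of tightness}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $\mathcal{X}=[0,1)$ and $\mathcal{Y}=\mathbb{R}$. Under $\calD$, let $x$ be uniform and $y=0$, and use the loss $|h(x)-y|$. Label the proper subsets $\bfi$ by distinct nonnegative integers. The only message of $\bfi$ is its label $\sigma$, which has weight one. Define
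\[
\calR(S_{\bfi},\sigma)(x)=(n-|\bfi|)\,x+\sum_{j\in\bfi}x_j+n\sigma .
\]
Then $\qis=\sum_{j=1}^n x_j+n\sigma$. It follows that $\lfloor\qis/n\rfloor=\sigma$, and that all the $\qis$ have the same fractional part $U$, which is uniform on $[0,1)$.

By \eqref{eq:weights}, we can choose disjoint intervals $I_\sigma\subseteq[0,1)$ of lengths $\theta\dis$. When $\sigma=\lfloor s/n\rfloor$ is the label of a set $\bfi$, put
\[
\Delta(s,p)=\frac{1}{|\bfi^c|}\ln\Big(\mathbb{I}\big[s-\lfloor s\rfloor\in I_\sigma\big]+(1-\theta)\dis\Big),
\]
and put $\Delta(s,p)=0$ otherwise. Then $\calE_\Delta(\bfi,\sigma)=\theta\dis+(1-\theta)\dis=\dis$, so the right side of \eqref{eq:main} is zero. As $0<(1-\theta)\dis<1$, the pair $(\bfi,\sigma)$ violates \eqref{eq:main} exactly when $U\in I_\sigma$. These events are disjoint, and their probabilities sum to $\theta\delta\sum_{k=0}^{n-1}\zeta(k)$.
\end{proof}

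\end{document}
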